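# Learning Matchings with Unknown Weights: A Tight Two-Thirds-Power Regret Lower Bound for Bipartite Graphs with Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the classic multi-armed bandit problem, each nearly optimal arm adds its own logarithmic term to the regret, on every instance. Gai, Krishnamachari and Jain conjectured a similar lower bound, $\Omega(N\log n)$, for bandits with linear rewards in $N$ unknown variables. We determine how much of it holds instance by instance for maximum weight matching.

Suppose that the edge weights are independent with variances bounded below and that the optimal matching is unique. Suppose also that $P$ edges outside it lie in matchings within $\Delta$ of optimal, where $\Delta$ is at most a small constant. On every bipartite graph with $M$ vertices per side, we show that every uniformly good policy has asymptotic regret
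$$\Omega\big((P^{2/3}+P^{3/2}/M)\,\Delta^{-1}\log n\big).$$
Examples attain this order for $64\le P\le M^2/144$, with policies that are tuned to the example but keep logarithmic regret under every distribution. In one example, all but a vanishing fraction of the $N$ edges have the same constant gap, and the regret is $O(N^{2/3}\log n)$. For general graphs and $\Delta\le P^{-1/2}$, the tight exponent of $P$ is $1/2$.

## I. Introduction

The lower bound of Lai and Robbins [2] for multi-armed bandits applies to each instance separately. A policy that performs well everywhere must pay about $\Delta^{-1}\log n$ for every noisy arm whose mean is $\Delta$ below the best.

Gai, Krishnamachari and Jain [1] considered a broader problem. An arm is a combination of $N$ unknown random variables, and playing it reveals the variables it uses. Their main application is matching users to channels. They proved an $O(N^4\log n)$ regret bound, conjectured a lower bound of $\Omega(N\log n)$, and asked how far their guarantee could be improved.

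The conjecture can be read in two ways. As a statement about the worst instance it is true, and the worst case is now well understood [5]. We study the reading that corresponds to the Lai–Robbins theorem: how much regret is unavoidable on *every* instance?

Some variables are irrelevant to this question, such as those observed by the optimal arm. We therefore count only the *contenders*, the variables outside the optimal arm that appear in some arm with gap at most $\Delta$. Let $P$ be their number. Each contender has to be observed about $\Delta^{-2}\log n$ times, which suggests a regret of $P\Delta^{-1}\log n$.

We show that this is false for matchings, and we find the correct order. Table I assumes independent weights with variances bounded below, a unique optimum, and small $\Delta$.

| Arms | Least possible coefficient of $\log n$ | Source |
|---|---|---|
| Bases of a matroid (Bernoulli weights) | $\Theta(P/\Delta)$ | [9] |
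| Matchings of a bipartite graph | $\Theta(P^{2/3}/\Delta)$ | Theorems 2 and 4 |
| Matchings of a general graph, $\Delta\le P^{-1/2}$ | $\Theta(P^{1/2}/\Delta)$ | Theorems 1 and 5 |

*Table I. Regret that cannot be avoided with $P$ contenders.*

The exponent $2/3$ comes from two competing effects. Consider an alternating cycle through $k$ contenders whose gap is $\Delta\sqrt k$. The samples that its edges need anyway are enough to rule it out, and it provides $k$ observations for the price of $\sqrt k$. Such cycles can lower the cost of exploration to $P/(\Delta\sqrt k)$. However, we prove that a bipartite graph offers this discount only if it contains about $k$ disjoint cycles of gap at most $\Delta$, and these cost $k/\Delta$ to rule out. The sum is smallest at $k=P^{2/3}$.

Section II reviews earlier work, and Section III sets up the problem. Section IV proves the lower bounds. Section V gives a policy that converts an exploration schedule into a regret bound, and Section VI applies it to examples that match the lower bounds. Section VII concludes with open problems.

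## II. Related Work

Lai and Robbins [2] introduced the change-of-measure argument for regret lower bounds, and Graves and Lai [3] extended it to structured problems. Our Lemma 1 is an application of this argument, in the form given by Garivier *et al.* [13].

Kveton *et al.* [5] improved the bound of [1] to $O(L\sum_i\Delta_i^{-1}\log n)$. Here $L$ is the largest size of an arm, and $\Delta_i$ is the smallest gap of an arm containing the suboptimal variable $i$. Degenne and Perchet [7] reduced the factor $L$ to $\log^2L$ for independent variables. The lower bounds in these papers, and those of Merlis and Mannor [8], are proved for specially chosen hard instances. They do not say how easy other instances can be.

Combes *et al.* [6] expressed the instance-specific lower bound for independent Bernoulli variables as a semi-infinite linear program, and noted that its dependence on the dimension is not explicit. They derived an explicit bound from families of arms with disjoint suboptimal parts. Our Lemma 3 is a packing bound in the same spirit, but packing alone does not account for contenders whose good arms overlap. Cuvelier *et al.* [12] showed how to solve a Gaussian version of the program in polynomial time for several families of arms. For matroids, Talebi and Proutiere [9] found the optimal coefficient in closed form, with one Lai–Robbins term for each suboptimal variable.

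The idea of playing a poor arm for its information is central to the work of Lattimore and Szepesvári [10]. Closest to our examples, Wagenmaker *et al.* [11, Proposition 1] exhibit an $O(m)$-dimensional semi-bandit with independent Gaussian noise on which optimistic policies have regret $\Omega(m\epsilon^{-1}\log n)$, while $O(\sqrt m\,\epsilon^{-2}\log n)$ is achievable. A square-root saving is thus known for unrestricted families of arms, and we claim no novelty for the elementary converse in Theorem 1.

To our knowledge, the following are new: the exponent $2/3$ for bipartite matchings, its refinement by the size of the graph, and the separation between bipartite and general graphs.

## III. Problem Formulation

We use the model of [1] with binary actions. The vectors $X(1),X(2),\dots\in[0,1]^N$ are i.i.d. with law $\nu$ and mean $\theta$. An arm is a set $a\subseteq\{1,\dots,N\}$ from a known family $\mathcal F$, and every variable belongs to some arm. Playing $a$ reveals $X_i$ for $i\in a$ and earns $\sum_{i\in a}X_i$. For any vector $y$ we write $y(a)=\sum_{i\in a}y_i$.

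The gap of arm $a$ is $\Delta_a=\max_b\theta(b)-\theta(a)$. If $T_a(n)$ counts the plays of $a$ in the first $n$ slots, the regret is
$$\mathfrak R_n=\sum_a\Delta_a\,\mathbb E[T_a(n)].$$

A policy is *uniformly good* if $\mathfrak R_n=o(n^\alpha)$ for all $\alpha>0$ and all laws with independent coordinates. It is *logarithmic* if $\mathfrak R_n=O(\log n)$ for every law on $[0,1]^N$, dependent or not, with a constant that may depend on the law. Our lower bounds apply to all uniformly good policies, and our upper bounds are attained by logarithmic ones. The results therefore hold whether or not the policy may assume independence.

An instance is *$\sigma$-noisy* if its coordinates are independent, each has variance at least $\sigma^2>0$, and the optimal arm $a^*$ is unique. For a threshold $\Delta>0$, the set of contenders is
$$I=\{i\notin a^*:\ i\in a\text{ for some }a\in\mathcal F\text{ with }\Delta_a\le\Delta\},\qquad P=|I|.$$
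We assume $P\ge1$.

In a *bipartite matching problem*, the variables are the edges of a simple bipartite graph with $M$ users and $Q$ channels. The arms are the matchings that cover a prescribed vertex set $S$. This includes all matchings, perfect matchings, and the channel allocations of [1], where $S$ is the set of users.

## IV. Analysis of Regret

### A. A Naive Approach

We begin with a bound that ignores the structure of $\mathcal F$.

**Theorem 1.** For any $\mathcal F$, any $\sigma$-noisy instance and any $\Delta\le\sigma^2/4$, every uniformly good policy satisfies
$$\liminf_{n\to\infty}\frac{\mathfrak R_n}{\ln n}\ge\frac{\sigma^2\sqrt P}{\Delta}.$$

Throughout this section we write the lower limit as $\sigma^2\rho$. We may assume that it is finite. The following lemma contains all the statistics that we need.

**Lemma 1.** Under the assumptions of Theorem 1, there are numbers $x_a\ge0$, for $a\ne a^*$, with the following properties. Put $m_i=\sum_{a\ni i}x_a$. Put $v_i=1/m_i$ for $i\in I$, and $v_i=0$ otherwise. Then
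$$\sum_ax_a\Delta_a=\rho,\qquad v_i\le\Delta^2\ \text{ for all }i,\qquad v(b)\le\Delta_b^2\ \text{ for all }b\in\mathcal F.\tag{1}$$
Moreover, for every $J\subseteq I$,
$$\sum_ax_a\,v(a\cap J)=|J|.\tag{2}$$

*Proof.* Choose a subsequence that realizes the lower limit and along which $\mathbb E[T_a(n)]/(\sigma^2\ln n)$ converges for each $a\neq a^*$. Call the limits $x_a$. The first identity in (1) follows.

Let $\delta\in[0,\sigma^2/2]^N$ vanish on $a^*$, and suppose that $\delta(b)>\Delta_b$ for some arm $b$. We claim that
$$\sum_im_i\delta_i^2\ge1.\tag{3}$$

Define a product law $\nu'$ by giving $\nu_i'$ the density $1+\delta_i(x-\theta_i)/\mathrm{Var}(X_i)$ with respect to $\nu_i$. This density is at least $1/2$, and $\nu'_i$ has mean $\theta_i+\delta_i$. The inequality
$$\ln(1+z)\ge z-z^2\qquad(z\ge-1/2)\tag{4}$$
gives $\mathrm{KL}(\nu_i,\nu_i')\le\delta_i^2/\sigma^2$.

The arm $a^*$ is suboptimal under $\nu'$. Let $E_n$ be the event $T_{a^*}(n)\ge n/2$. Uniform goodness and Markov's inequality give $\Pr_\nu(E_n)\to1$ and $\Pr_{\nu'}(E_n)=o(n^{\alpha-1})$ for all $\alpha>0$. By the chain rule and data processing for relative entropy,
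$$\sum_a\mathbb E[T_a(n)]\sum_{i\in a}\frac{\delta_i^2}{\sigma^2}\ \ge\ \Pr\nolimits_\nu(E_n)\ln\frac1{\Pr_{\nu'}(E_n)}-\ln2\ \ge\ (1-o(1))\ln n.$$
This proves (3).

For $i\in I$, apply (3) with a single nonzero coordinate $\delta_i\in(\Delta,2\Delta]$. Letting $\delta_i\downarrow\Delta$ gives $m_i\ge\Delta^{-2}$.

Now suppose that $v(b)>\Delta_b^2$. Choose $t$ with $\Delta_b/v(b)<t<1/\sqrt{v(b)}$, and put $\delta_i=tv_i$ on $b$ and $\delta_i=0$ elsewhere. Then $\delta_i\le\sqrt{v_i}\le\Delta$ and $\delta(b)>\Delta_b$. But $\sum_im_i\delta_i^2=t^2v(b)<1$, which contradicts (3).

Finally, the left side of (2) equals $\sum_{i\in J}m_iv_i=|J|$. ∎

*Proof of Theorem 1.* By (1), $v(a)$ is at most $P\Delta^2$ and at most $\Delta_a^2$. Hence $v(a)\le\sqrt P\,\Delta\Delta_a$. Substituting in (2) with $J=I$ gives $P\le\sqrt P\,\Delta\rho$. ∎

### B. A New Bound

Our main result shows that bipartite matchings always require more.

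**Theorem 2.** For any $\sigma$-noisy instance of a bipartite matching problem and any $\Delta\le\sigma^2/4$, every uniformly good policy satisfies
$$\liminf_{n\to\infty}\frac{\mathfrak R_n}{\ln n}\ \ge\ \frac{\sigma^2}{\Delta}\max\left\{\frac{P^{2/3}}{30},\ \frac{P^{3/2}}{323\sqrt{MQ}}\right\}.$$

The proof uses the standard exchange digraph $D$ of the matching $a^*$. Its vertices are the users, the channels and an extra vertex $o$. For a user $u$ and a channel $w$, the arcs are as follows.

- An edge $uw\notin a^*$ gives the arc $u\to w$, of cost $-\theta_{uw}$.
- An edge $uw\in a^*$ gives the arc $w\to u$, of cost $\theta_{uw}$.
- A vertex not covered by $a^*$ has an arc $o\to u$ or $w\to o$, of cost zero.
- A covered vertex outside $S$ has an arc $u\to o$ or $o\to w$, of cost zero.

We set $v=0$ on the arcs at $o$.

Exchanging edges along a simple directed cycle of $D$ turns $a^*$ into another arm, whose gap is the cost of the cycle. Conversely, for any arm $a$, each component of the symmetric difference $a\triangle a^*$ gives a simple directed cycle, with path components closed through $o$. We call these the *cycles of $a$*. Their costs sum to $\Delta_a$.

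All cycles have positive cost. We can therefore adjust the arc costs by a vertex potential so that they are all nonnegative, without changing the cost of any cycle. Let $c$ denote the adjusted costs and $d$ the corresponding directed distance.

By (1), $\sqrt{v(C)}\le c(C)$ for every simple cycle $C$. A closed walk decomposes into simple cycles, and the square root is subadditive. Counting arcs with multiplicity, we get
$$\sqrt{v(W)}\le c(W)\qquad\text{for every closed walk }W.\tag{5}$$

Call a simple cycle *cheap* if its cost is at most $\Delta$. Each contender lies on a cheap cycle. Any two vertices of a cheap cycle are within distance $\Delta$ in both directions.

The next lemma limits the discount on exploration when the contenders fall into few clusters.

**Lemma 2.** Suppose that $J\subseteq I$ is colored with $k$ colors so that $d(\mathrm{head}\,f,\mathrm{tail}\,e)\le5\Delta$ whenever $e$ and $f$ have the same color. Then
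$$|J|\le114\sqrt k\,\Delta\rho.$$

*Proof.* Call $\mu(B)=v(B\cap J)$ the mass of an arc set $B$. We show that every simple cycle $C$ satisfies
$$\mu(C)\le114\sqrt k\,\Delta\,c(C).\tag{6}$$

First consider a segment $B$ of $C$ whose first and last arcs are in $J$ and have the same color. It can be completed to a closed walk at an extra cost of at most $5\Delta$. By (5), $\sqrt{\mu(B)}\le c(B)+5\Delta$. Consequently,
$$\mu(B)\ge100\Delta^2\quad\Longrightarrow\quad c(B)\ge\tfrac12\sqrt{\mu(B)}.\tag{7}$$

Next consider any segment $H$ of $C$ with $\mu(H)\ge200k\Delta^2$. Take its first arc in $J$, and cut out the piece that runs from this arc to the last arc of $H$ with the same color. Repeat on the part of $H$ that follows the piece. No color starts two pieces, so we obtain at most $k$ disjoint pieces covering $H\cap J$.

The pieces of mass below $100\Delta^2$ carry at most half of $\mu(H)$. By (7), each other piece $B$ costs at least $\mu(B)/(2\sqrt{\mu(H)})$. Since arc costs are nonnegative,
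$$c(H)\ge\tfrac14\sqrt{\mu(H)}\ge3.53\sqrt k\,\Delta.\tag{8}$$

Now traverse $C$ once, ending the current segment whenever its mass reaches $200k\Delta^2$. Let $q$ be the number of completed segments. A single arc has mass at most $\Delta^2$, so every segment has mass at most $201k\Delta^2$.

If $q\ge1$, then $\mu(C)\le201k\Delta^2(q+1)\le402k\Delta^2q$. By (8), $c(C)\ge3.53\sqrt k\,\Delta q$, and (6) follows. If $q=0$, then $\mu(C)<200k\Delta^2$, and (5) gives $\mu(C)\le\sqrt{200k}\,\Delta\,c(C)$. This proves (6).

Summing (6) over the cycles of an arm $a$ gives $v(a\cap J)\le114\sqrt k\,\Delta\Delta_a$. The lemma follows from (1) and (2). ∎

The next lemma shows that many disjoint cheap cycles are also expensive.

**Lemma 3.** If $D$ has $k$ vertex-disjoint cheap cycles, then $k\le2\Delta\rho$.

*Proof.* For every arm $a\ne a^*$, send $x_a$ units of flow around each cycle of $a$. The result is a nonnegative circulation $\varphi$ of cost $\rho$. Its flow on an edge $i\notin a^*$ is $m_i$.

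At least $k-1$ of the given cycles avoid $o$. Let $Z$ be one of them. Every edge $i\in Z\setminus a^*$ is a contender, and $1/m_i\le v(Z)\le c(Z)^2$.

Every other arc of $Z$ has the form $w\to u$ and follows such an edge. It is the only arc of $D$ that leaves $w$, so it carries all the flow entering $w$. Thus $\varphi\ge c(Z)^{-2}$ on every arc of $Z$.

Subtract $c(Z)^{-2}$ units of flow around each of these disjoint cycles. What remains is a nonnegative circulation, so its cost is nonnegative. Therefore
$$\rho\ge\sum_Z\frac1{c(Z)}\ge\frac{k-1}\Delta.$$
Theorem 1 gives $\Delta\rho\ge1$, so $k\le\Delta\rho+1\le2\Delta\rho$. ∎

*Proof of Theorem 2.* Take a maximal family $Z_1,\dots,Z_k$ of vertex-disjoint cheap cycles. For each contender $e$, fix a cheap cycle $C_e$ through it. By maximality, $C_e$ meets some $Z_j$. Give $e$ the color $j$.

If $e$ and $f$ both have color $j$, we can travel from the head of $f$ to the tail of $e$ along $C_f$, then $Z_j$, then $C_e$. This costs at most $3\Delta$. Lemmas 2 and 3 give
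$$P\le114\sqrt k\,\Delta\rho\le114\sqrt2\,(\Delta\rho)^{3/2}.$$
Since $114\sqrt2<30^{3/2}$, this is the first bound.

For the second bound, call a user *busy* if it is incident to at least $P/(2M)$ contenders. Let $J$ be the set of contenders at busy users, so $|J|\ge P/2$. In the graph formed by the contenders, choose a maximal set of busy users with pairwise disjoint neighborhoods, and call them centers. There are at most $2MQ/P$ centers.

Every busy user shares a neighbor with some center, possibly itself. Color its contenders by one such center. If $e$ and $f$ have the same color, then the head of $f$ is joined to the tail of $e$ by an undirected walk of at most five contenders. The ends of each contender are within distance $\Delta$ in both directions, so Lemma 2 applies:
$$P/2\le114\sqrt{2MQ/P}\;\Delta\rho.$$
Since $228\sqrt2<323$, this is the second bound. ∎

**Remark 1.** If a constant fraction of all $MQ$ user–channel pairs are contenders, Theorem 2 gives regret $\Omega(\sigma^2MQ\,\Delta^{-1}\log n)$. The conjecture of [1] therefore holds on every such instance.

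**Remark 2.** The threshold $\Delta$ is a parameter of the analysis only. When the edges have different gaps, the bound can be maximized over $\Delta\le\sigma^2/4$.

## V. Policy Design

To show that a lower bound cannot be raised, we need a policy that does well on a chosen instance and still learns on all others. Since the model of [1] allows arbitrary dependence, the policy must also guard against rare slots in which many edges are large together.

Fix a reference law $\nu$ with independent coordinates, mean $\theta$ and unique optimal arm $a^*$. All gaps in this section refer to $\nu$. The policy takes three inputs:

- A *test family* $\mathcal B\subseteq\mathcal F\setminus\{a^*\}$. Under any mean vector for which $a^*$ is not optimal, some arm of $\mathcal B$ must be better than $a^*$.
- A random arm $A$, with $p_i=\Pr(i\in A)>0$ for all $i\notin a^*$.
- A sampling rate $\tau\ge1$.

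For $b\in\mathcal B$, one play of $A$ determines the quantities
$$W_b=\sum_{i\in b\setminus a^*}\frac{\mathbf 1\{i\in A\}}{p_i},\qquad Y_b=\sum_{i\in b\setminus a^*}\frac{\mathbf 1\{i\in A\}}{p_i}(X_i-\theta_i),$$
$$G_b=1+\frac{\Delta_b/2-\min\{Y_b,\tau\Delta_b\}}{4\tau\Delta_b}.$$
Products of the $G_b$ serve as tests. This is the known method of testing a mean by betting; see [14]. Put $\eta=\min_{a\ne a^*}\Delta_a/(4N)$.

**Algorithm 1 (Verify, then commit).** For epochs $h=1,2,\dots$, put $n_h=2^{2^h}$ and $\ell_h=\ln n_h$, and do the following with fresh observations.

1. Play $a^*$ for $\lceil2\ell_h/\eta^2\rceil$ slots. Check that the sample mean of each $i\in a^*$ is within $\eta/2$ of $\theta_i$.
2. Play $\lceil17\tau\ell_h\rceil$ independent copies of $A$. For each $b\in\mathcal B$, check that the product of the observed values of $G_b$ is at least $n_h$.
3. If all checks pass, play $a^*$ for $n_h$ slots. Otherwise, run a new copy of UCB1 on $\mathcal F$ for $n_h$ slots, with rewards divided by $N$.

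The only property of UCB1 that we use is its $O(\log n)$ regret on any finite bandit with rewards in $[0,1]$ [4, Theorem 1].

**Theorem 3.** Suppose that every $b\in\mathcal B$ satisfies
$$\sum_{i\in b\setminus a^*}\frac1{p_i}\le\tau\Delta_b^2,\qquad\mathbb E\,(W_b-\tau\Delta_b)^+\le\frac{\Delta_b}4.\tag{9}$$
Then Algorithm 1 is logarithmic, and under $\nu$,
$$\limsup_{n\to\infty}\frac{\mathfrak R_n}{\ln n}\le68\,\tau\,\mathbb E[\Delta_A].$$

*Proof.* The epochs have deterministic lengths. If slot $n$ lies in epoch $h\ge2$, then $n\ge n_{h-1}$, and so
$$\ell_1+\dots+\ell_h\le2\ell_h\le4\ln n.\tag{10}$$
Write $Z_b=\min\{Y_b,\tau\Delta_b\}$, and note that $G_b\ge3/4$.

*Under an arbitrary law.* Let $\nu'$ be any law on $[0,1]^N$, with mean $\theta'$. Steps 1 and 2, and any run of UCB1, cost $O(\ell_h)$ in epoch $h$. By (10), it is enough to show that if $a^*$ is not optimal under $\nu'$, then all checks pass with probability at most $1/n_h$.

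If $|\theta_i'-\theta_i|>\eta$ for some $i\in a^*$, this follows from Hoeffding's inequality in Step 1. Otherwise, take $b\in\mathcal B$ with $\theta'(b)>\theta'(a^*)$. Then
$$\mathbb E_{\nu'}Y_b=\sum_{i\in b\setminus a^*}(\theta'_i-\theta_i)\ge\Delta_b-N\eta\ge\tfrac34\Delta_b.$$
Since $Y_b\le W_b$, the second condition in (9) gives $\mathbb E_{\nu'}Z_b\ge\Delta_b/2$. Hence $\mathbb E_{\nu'}G_b\le1$. The slots of Step 2 are independent, so by Markov's inequality the check for $b$ passes with probability at most $1/n_h$.

*Under the reference law.* Here $\mathbb EY_b=0$. Independence of the coordinates and (9) give
$$\mathbb EY_b^2=\sum_{i\in b\setminus a^*}\frac{\mathrm{Var}(X_i)}{p_i}\le\frac{\tau\Delta_b^2}4.$$
It follows that $\mathbb EZ_b\le0$ and $\mathbb E(\Delta_b/2-Z_b)^2\le\Delta_b^2/2+2\mathbb EY_b^2\le\tau\Delta_b^2$. By (4),
$$\mathbb E\ln G_b\ge\frac1{8\tau}-\frac1{16\tau}=\frac1{16\tau}.$$
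There are finitely many checks, so by the law of large numbers they all pass with probability tending to one as $h\to\infty$.

Step 1 has no regret, and the expected regret of Step 3 is $o(\ell_h)$. Epoch $h$ therefore costs $17\tau\ell_h\mathbb E[\Delta_A]+o(\ell_h)$. The bound follows from (10). ∎

**Remark 3.** Algorithm 1 is tuned to $\nu$ and may run exponentially many tests. Its purpose is to establish the limits of lower bounds, and we make no claim about its computational efficiency.

## VI. Applications

In both examples below, the arms are the perfect matchings, the weights are independent Bernoulli variables, and $0<\Delta\le1/20$. All means are within $\Delta$ of $1/2$. The results of Section IV thus apply with $\sigma^2=1/5$.

### A. Bipartite Matching

**Theorem 4.** Let $r\ge2$ and $2\le k\le r^4$ be integers, and let $0<\Delta\le1/20$. There is a bipartite instance with
$$M=Q=2k(r+1),\qquad N=k(r+2)^2,\qquad P=k(r+1)^2,$$
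whose smallest positive gap is $\Delta$, and on which a logarithmic policy achieves
$$\limsup_{n\to\infty}\frac{\mathfrak R_n}{\ln n}\le\frac{816\,r^2\sqrt k}\Delta.$$

*Proof.* We describe the instance by a digraph on $M$ nodes. Each node $y$ stands for a user $y$ and a channel $y$, joined by an edge of mean $1/2$. These edges form $a^*$. An arc $y\to z$ of cost $\gamma$ stands for an edge of mean $1/2-\gamma$ between user $y$ and channel $z$. Perfect matchings then correspond to sets of node-disjoint directed cycles, and gaps correspond to total costs.

The digraph consists of $k$ blocks, indexed cyclically. Block $j$ has an entry $s_j$, two layers $U_j$ and $V_j$ of $r$ nodes each, and an exit $t_j$. Its arcs are:

- all arcs from $s_j$ to $U_j$, from $U_j$ to $V_j$, and from $V_j$ to $t_j$, each of cost zero;
- a *return arc* $t_j\to s_j$, of cost $\Delta$;
- a *link* $t_j\to s_{j+1}$, of cost $\Delta/\sqrt k$.

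There are two kinds of simple cycle. A *short* cycle crosses one block and takes its return arc, and has gap $\Delta$. A *long* cycle crosses every block and takes every link, and has gap $\Delta\sqrt k$. All arcs except the links are contenders, which gives the stated counts. The arms given by single cycles form a test family.

To draw $A$, choose one of the $r^2$ routes from $s_j$ to $t_j$ uniformly and independently in each block. Independently of these choices, use all the return arcs with probability $r^{-2}$, and use all the links otherwise. Since $k\le r^4$,
$$\mathbb E[\Delta_A]\le\Delta k/r^2+\Delta\sqrt k\le2\Delta\sqrt k.$$
The first and last arcs of a route have $p_i=1/r$. Middle arcs and return arcs have $p_i=r^{-2}$, and links have $p_i=1-r^{-2}$. We take $\tau=6r^2/\Delta^2$ and verify (9).

For a short cycle, $W_b\le\sum_i1/p_i=2r+2r^2\le3r^2$. Both conditions follow.

For a long cycle,
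$$\sum_i1/p_i\le k(r^2+2r+4/3)\le3kr^2\le\tau\Delta_b^2.$$
Also $\mathbb EW_b=4k$. The contribution of the route in one block to $W_b$ has mean $3$ and second moment $r^2+6r+2$, so its variance is at most $3r^2$. The links together contribute variance $k^2/(r^2-1)\le\frac43kr^2$. These contributions are independent, so $\mathrm{Var}(W_b)\le5kr^2$.

Put $t=\tau\Delta_b-4k$. Then
$$t\Delta_b=6kr^2-4k\sqrt k\,\Delta\ge5kr^2.$$
The inequality $(z-t)^+\le z^2/(4t)$, applied to $z=W_b-4k$, gives
$$\mathbb E(W_b-\tau\Delta_b)^+\le\frac{\mathrm{Var}(W_b)}{4t}\le\frac{\Delta_b}4.$$

Thus (9) holds. Theorem 3 gives the coefficient $68\cdot(6r^2/\Delta^2)\cdot2\Delta\sqrt k=816r^2\sqrt k/\Delta$. ∎

Take $k=r^4$ and $\Delta=1/20$, and let $r$ grow. Then $P/N\to1$, while the regret coefficient is at most $816N^{2/3}/\Delta$. So the bound $\Omega(N\log n)$ does not hold instance by instance, even when almost every edge is a noisy contender with the same constant gap.

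Other choices of $r$ and $k$ show that the second term of Theorem 2 is also sharp.

**Corollary 1.** Let $M$ and $P_0$ be integers with $64\le P_0\le M^2/144$, and let $0<\Delta\le1/20$. There is an instance with $M$ users, $M$ channels and $P\in[P_0,4.5P_0]$ contenders whose best achievable regret coefficient is
$$\Theta\!\left(\frac{P^{2/3}+P^{3/2}/M}{\Delta}\right).$$
The constants are absolute, and the statement holds both for uniformly good policies and for logarithmic ones.

*Proof.* Put $r=\lceil\max\{P_0^{1/6},6P_0/M\}\rceil$ and $k=\lceil P_0/r^2\rceil$. Then $2\le r\le\sqrt{P_0}/2+1<\sqrt{P_0}$. Hence $2\le k\le r^4$ and $k\le2P_0/r^2$.

The instance of Theorem 4 has $2k(r+1)\le6P_0/r\le M$ users, and $P_0\le k(r+1)^2\le4.5P_0$. Add isolated user–channel pairs of mean $1/2$ to reach $M$ users. The upper bound follows from $r^2\sqrt k\le r\sqrt{2P_0}$, and the lower bound is Theorem 2. ∎

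**Remark 4.** In the channel model of [1], every user may use every channel. To put Theorem 4 in that form, add all missing edges with mean $3/10$. Every new cycle has gap at least $1/5$, so the contenders are unchanged. Test the new cycles in a second copy of Step 2, using a uniformly random perfect matching and $\tau=25M^2$. Condition (9) holds because $W_b\le\sum_i1/p_i\le M^2$. The proof of Theorem 3 applies to the two copies together, and the coefficient grows by $O(M^3)$, independently of $\Delta$. Theorem 2 is therefore also tight on complete bipartite graphs with $M=Q$, in the limit $\Delta\to0$.

### B. Matching in General Graphs

The framework of [1] also covers matchings in graphs with odd cycles. For these, the naive bound of Theorem 1 cannot be improved.

**Theorem 5.** Let $k\ge2$ and $0<\Delta\le\min\{1/20,k^{-1/2}\}$. There is an instance on a cubic graph with $N=9k$ and $P=2k$ on which a logarithmic policy achieves
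$$\limsup_{n\to\infty}\frac{\mathfrak R_n}{\ln n}\le\frac{816\sqrt k}\Delta.$$

*Proof.* Arrange $k$ blocks in a ring. Each block consists of two triangles $\alpha\beta\gamma$ and $\alpha'\beta'\gamma'$, joined by the *rungs* $\beta\beta'$ and $\gamma\gamma'$. A *ring edge* joins $\alpha'$ in each block to $\alpha$ in the next. The means are:

- $1/2$ on the ring edges and on the edges $\beta\gamma$ and $\beta'\gamma'$, which together form $a^*$;
- $1/2-\Delta/2$ on the rungs;
- $1/2+\Delta/4-\Delta/(2\sqrt k)$ on the other four edges of each block.

Each block has an even number of vertices, so a perfect matching uses either all the ring edges or none.

If it uses all of them, each block either agrees with $a^*$ or takes both rungs. Each block of the second kind adds $\Delta$ to the gap.

If it uses none, each block takes either $\{\alpha\beta,\gamma\gamma',\alpha'\beta'\}$ or $\{\alpha\gamma,\beta\beta',\alpha'\gamma'\}$. Each of these $2^k$ *ring-free* matchings has gap $\Delta\sqrt k$.

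The contenders are therefore exactly the $2k$ rungs. The single-block rung exchanges and the ring-free matchings form a test family.

Let $A$ be a uniformly random ring-free matching, so that $p_i=1/2$ for all $i\notin a^*$. Take $\tau=12/\Delta^2$. For a single exchange, $W_b\le\sum_i1/p_i=4$, and (9) holds. For a ring-free matching, $W_b\le\sum_i1/p_i=6k$, while $\tau\Delta_b^2=12k$ and $\tau\Delta_b=12\sqrt k/\Delta\ge12k$. So (9) holds again. Theorem 3 with $\mathbb E[\Delta_A]=\Delta\sqrt k$ gives the result. ∎

**Remark 5.** This graph has $k$ disjoint alternating cycles of gap $\Delta$, yet its regret coefficient is only $O(\sqrt k/\Delta)$. Hence Lemma 3, and with it Theorem 2, fails without bipartiteness.

## VII. Conclusion

We have studied the lower bound conjectured in [1] as a statement about individual instances with independent, noisy weights and a unique optimum. For bipartite matching with $M$ users and $M$ channels, $P$ contenders at a small threshold $\Delta$ force a regret coefficient of order $(P^{2/3}+P^{3/2}/M)/\Delta$. This order is attained throughout the range of Corollary 1. The conjectured linear growth is guaranteed when the contenders are dense, and it can fail by a factor of order $P^{1/3}$, but no more, when they are sparse. In general graphs the factor can reach order $P^{1/2}$.

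Several questions remain open. Theorem 5 requires a small gap, and we do not know the correct exponent for general graphs when the gap is constant and the policy must tolerate dependent weights. Our bounds use one threshold at a time, and a tight bound for an arbitrary profile of gaps would have to account for exploration shared between scales. Finally, our policy is tuned to its instance. It would be useful to obtain the same savings with a single policy that tolerates dependence and keeps the linear storage of [1].

## References

[1] Y. Gai, B. Krishnamachari and R. Jain, "Combinatorial network optimization with unknown variables: Multi-armed bandits with linear rewards," arXiv preprint, November 2010.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, 1985.

[3] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM Journal on Control and Optimization*, 1997.

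[4] P. Auer, N. Cesa-Bianchi and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, 2002.

[5] B. Kveton, Z. Wen, A. Ashkan and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," *AISTATS*, 2015. arXiv:1410.0949.

[6] R. Combes, M. S. Talebi, A. Proutiere and M. Lelarge, "Combinatorial bandits revisited," *NIPS*, 2015. arXiv:1502.03475.

[7] R. Degenne and V. Perchet, "Combinatorial semi-bandit with known covariance," *NIPS*, 2016. arXiv:1612.01859.

[8] N. Merlis and S. Mannor, "Tight lower bounds for combinatorial multi-armed bandits," *COLT*, 2020. arXiv:2002.05392.

[9] M. S. Talebi and A. Proutiere, "An optimal algorithm for stochastic matroid bandit optimization," *AAMAS*, 2016.

[10] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," *AISTATS*, 2017.

[11] A. Wagenmaker, J. Katz-Samuels and K. Jamieson, "Experimental design for regret minimization in linear bandits," *AISTATS*, 2021. arXiv:2011.00576.

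[12] T. Cuvelier, R. Combes and E. Gourdin, "Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time," *ALT*, 2021. arXiv:2102.07254.

[13] A. Garivier, P. Ménard and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Mathematics of Operations Research*, 2019.

[14] I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," *Journal of the Royal Statistical Society, Series B*, 2024.
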